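\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\p}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{scenario}[theorem]{Scenario}
\numberwithin{equation}{section}

\begin{document}

\title[Voting on Four Seats]{Voting on Four Seats, Half-Turns, and a Triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Four people can sit around a table in six cyclic orders, and voters may choose
among these with ballots that award points. Crisman, Holleran, Martin, and Noonan
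characterized the neutral procedures of this kind for two types of ballot. Their
main theorem finds the effective space of any such procedure on a transitive set of
twenty-four ballots, and the action of the procedure on that space.

We give a short proof that needs no matrix computation and uses representation
theory only to name the resulting subspaces. It rests on two facts: a half-turn of
one seating reverses the four seatings with different neighbors, and three vectors
of equal length and sum zero form an equilateral triangle. The same proof covers
every transitive set of ballots for four people.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{What a procedure can see}

A procedure that adds up points is a linear map, and much of the information in an
election lies in its kernel. Isolating the remainder is a theme of Saari's work,
such as \cite{Saari}. Daugherty, Eustis, Minton, and Orrison \cite{DEMO} called
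this remainder the \emph{effective space} and studied it with representations of
the symmetric group. Their approach has been carried to committees \cite{Barcelo}
and, by Crisman, Holleran, Martin, and Noonan \cite{CHMN}, to seatings around a
table; see \cite{CO} for a survey of the method.

\begin{scenario}\label{scen}
A club must seat four finalists at a card table. It could ask each member for a
favorite seating. It could instead ask each member to name one finalist, together
with a right-hand and a left-hand neighbor for that finalist. Once points have been
assigned to these ballots, which features of the electorate affect the totals, and
how strongly?
\end{scenario}

The central result of \cite{CHMN} is a complete answer for both ballots. The second
has twenty-four options, and is settled in their Theorem 4.12.\footnote{All
numbering refers to the arXiv version of \cite{CHMN}.} That is the theorem we
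reprove.

\subsection{Earlier work}

The route in \cite{CHMN} passes through a character formula, decompositions into
Specht modules, Schur's Lemma, and a basis of $\mathbb{Q}^{24}$ found with computer
assistance. The theorem is then obtained by calculating with a $6\times24$ matrix
$M$ in six unknowns, by way of the eigenvectors and eigenvalues of $MM^T$. We know
of no other proof in the literature.

We keep one idea from that proof, which is to apply $M^T$ to certain natural
outcome vectors. Our contribution is to see that the angles between the resulting
profiles are forced by a half-turn and a triangle, while their lengths can be read
from a \emph{single} ballot. Nothing then has to be decomposed or diagonalized, and
the number of ballots becomes a mere scale factor.

The general principle that symmetry determines such inner products is classical.
It underlies Schur orthogonality and the theory of symmetric tight frames
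\cite{VW}. Our triangle is an analogue of Saari's three Basic profiles
\cite{Saari}, a resemblance already noted for outcomes in \cite{CHMN}.

\subsection{Cyclic orders and ballots}

A \emph{cyclic order} on $\{A,B,C,D\}$ is a listing of the four people up to
rotation, so that $(ABCD)=(BCDA)$. Write $CO_4$ for the set of these, and $\bar x$
for the reversal of $x$. The group $S_4$ acts on $CO_4$ by relabeling people. This
action is transitive and commutes with reversal. The next definitions are those of
\cite{CHMN,DEMO}.

\begin{definition}
Let $\cB$ be a finite set of \emph{ballots} on which $S_4$ acts. A scoring function
$s:\cB\times CO_4\to\mathbb{Q}$ is \emph{neutral} if
$s(\sigma\beta,\sigma x)=s(\beta,x)$ for all $\sigma,\beta,x$. A \emph{profile} is
a vector $\p\in\mathbb{Q}^{\cB}$. With the usual inner product, its \emph{outcome}
$M\p$ is given by
$$(M\p)[x]=\ip{\p}{r_x},\qquad\text{where } r_x[\beta]=s(\beta,x).$$
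The orders with the highest total win. The \emph{effective space} is
$(\ker M)^\perp$, which is the span of the six rows $r_x$.
\end{definition}

Here is the plan.
\begin{itemize}
\item Section \ref{sec:main} states and proves the theorem for any transitive set
of ballots.
\item Section \ref{sec:ballots} specializes to the ballots of Scenario \ref{scen}
and writes the answer in the coordinates of \cite{CHMN}.
\item Section \ref{sec:names} attaches the customary names to the subspaces.
\end{itemize}

\section{Four at a table}\label{sec:main}

We list the cyclic orders in three reversal pairs:
$$\begin{array}{cccccc}
x_1&\bar x_1&x_2&\bar x_2&x_3&\bar x_3\\
(ACBD)&(ADBC)&(ABCD)&(ADCB)&(ABDC)&(ACDB)
\end{array}$$
Besides the tie $\one_6=(1,1,1,1,1,1)$, two kinds of outcome matter. One favors a
reversal pair, and the other favors an order over its reversal:
\begin{align*}
\bu_1&=(2,2,-1,-1,-1,-1), & \bv_1&=(1,-1,0,0,0,0),\\
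\bu_2&=(-1,-1,2,2,-1,-1), & \bv_2&=(0,0,1,-1,0,0),\\
\bu_3&=(-1,-1,-1,-1,2,2), & \bv_3&=(0,0,0,0,1,-1).
\end{align*}
Fix a ballot $\beta_0$. The points $(a,b,c,d,e,f)$ that it gives to the six orders
are the \emph{weights}. Let $t$ be their sum, and put
$$P=3(a+b)-t,\qquad Q=3(c+d)-t,\qquad R=3(e+f)-t.$$
Finally, let $\one$ be the profile with one vote for each ballot, and define
$$U_i=3(r_{x_i}+r_{\bar x_i})-t\one,\qquad V_i=r_{x_i}-r_{\bar x_i}
\qquad(i=1,2,3).$$

\begin{theorem}\label{thm:main}
Suppose $S_4$ acts transitively on a set of $N$ ballots and $s$ is neutral. Put
$$\lambda=\frac{N}{36}\,(P^2+Q^2+R^2),\qquad
\mu=\frac N6\,\bigl((a-b)^2+(c-d)^2+(e-f)^2\bigr).$$
Then
\begin{equation}\label{eq:images}
M\one=\frac{Nt}{6}\,\one_6,\qquad MU_i=\lambda\bu_i,\qquad MV_i=\mu\bv_i,
\end{equation}
and the effective space is the orthogonal direct sum
\begin{equation}\label{eq:effective}
\spn\{t\one\}\oplus\spn\{U_1,U_2\}\oplus\spn\{V_1,V_2,V_3\}.
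\end{equation}
The summands have dimensions $1,2,3$, except that each is zero when the
corresponding scalar $t,\lambda,\mu$ is zero.
\end{theorem}

\begin{example}
The procedure called ROLO($k$,1) in \cite{CHMN} has $N=24$ and weights
$(k,0,1,0,0,1)$. Thus $\lambda=4(k-1)^2$ and $\mu=4k^2+8$. When $k=1$, the three
reversal pairs have the same combined score in every election.
\end{example}

The proof uses one observation about tables. The \emph{half-turn} of $(WXYZ)$ is
the relabeling $W\leftrightarrow Y$, $X\leftrightarrow Z$. It fixes $(WXYZ)$, while
$$(WXZY)\mapsto(YZXW),\qquad (WYXZ)\mapsto(YWZX)=(ZXYW).$$
So \emph{the half-turn of $x_j$ fixes $x_j$ and $\bar x_j$, and reverses the other
four orders}.\footnote{In the familiar picture of $S_4$ as the rotation group of a
cube, the six orders are the faces. Turning a cube halfway around its vertical axis
sends each side face to the opposite one.}

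\begin{proof}[Proof of Theorem \ref{thm:main}]
A relabeling $\sigma$ permutes the coordinates of profiles, so it fixes $\one$ and
preserves inner products. Neutrality says that $\sigma r_x=r_{\sigma x}$. In
particular, a relabeling that takes $x_i$ to $x_j$ takes $U_i$ to $U_j$ and $V_i$
to $V_j$.

\emph{Lengths.} Every ballot is a relabeling of $\beta_0$, so it distributes the
pairs $\{a,b\}$, $\{c,d\}$, $\{e,f\}$ among the three reversal pairs. At each
ballot, therefore, the entries of $U_1,U_2,U_3$ are $P,Q,R$ in some order, and
those of $V_1,V_2,V_3$ are $a-b$, $c-d$, $e-f$ up to order and sign. Add the
squares over all ballots. Since the $U_i$ have a common length, as do the $V_i$,
dividing by three gives
$$\|U_i\|^2=12\lambda,\qquad \|V_i\|^2=2\mu.$$

\emph{The triangle.} As $P+Q+R=0$, we have $U_1+U_2+U_3=0$. For $i\ne j$ this gives
$\|U_i+U_j\|^2=12\lambda$, so $\ip{U_i}{U_j}=-6\lambda$. Also, the three numbers
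$\ip{U_i}{\one}$ are equal and sum to zero, so they vanish.

\emph{The half-turn.} For $j\neq i$, the half-turn of $x_j$ negates $V_i$ and fixes
each of $V_j,U_1,U_2,U_3,\one$. Hence $V_i$ is orthogonal to all of these.

We now know all the inner products. The definitions of $U_j$ and $V_j$ say that
\begin{equation}\label{eq:rows}
6r_{x_j}=t\one+U_j+3V_j,\qquad 6r_{\bar x_j}=t\one+U_j-3V_j,
\end{equation}
and pairing these with $\one$, $U_i$, and $V_i$ gives \eqref{eq:images}. By
\eqref{eq:rows} every row lies in \eqref{eq:effective}. Conversely $t\one$ is the
sum of the rows, so it and all the $U_i$ and $V_i$ lie in the row space. Lastly,
the listed generators of a summand have length zero if its scalar is zero, and
have independent images by \eqref{eq:images} otherwise.
\end{proof}

\section{Particular ballots}\label{sec:ballots}

To finish the characterization for a given ballot, we need only say which weights
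are possible.

\begin{prop}\label{prop:weights}
On a transitive set of ballots, a neutral scoring function is determined by its
weights. The possible weight vectors are exactly those fixed by the stabilizer of
$\beta_0$.
\end{prop}

\begin{proof}
Neutrality forces $s(\sigma\beta_0,x)=s(\beta_0,\sigma^{-1}x)$. The right side
depends only on $\sigma\beta_0$ and $x$ exactly when the stabilizer fixes the
weights, and the formula then defines a neutral function.
\end{proof}

\subsection{Twenty-four ballots}

When $N=24$ the stabilizer is trivial. We obtain Proposition 4.8 and Theorem 4.12
of \cite{CHMN}, with the degenerate cases made explicit.

\begin{cor}\label{cor:24}
On a transitive set of twenty-four ballots, neutral scoring functions correspond
to arbitrary weights $(a,b,c,d,e,f)\in\mathbb{Q}^6$. The effective space is
\eqref{eq:effective}, with dimensions as in Theorem \ref{thm:main}, and
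\begin{align*}
M\one&=4t\,\one_6,\\
MU_i&=\bigl(6(a+b)^2+6(c+d)^2+6(e+f)^2-2t^2\bigr)\,\bu_i,\\
MV_i&=4\bigl((a-b)^2+(c-d)^2+(e-f)^2\bigr)\,\bv_i.
\end{align*}
In particular, $\one$ is in the kernel if and only if the weights sum to zero.
\end{cor}

The second scalar expands to the twenty-one-term quadratic in \cite{CHMN}. To see
that the vectors are also the ones printed there, we write them in coordinates.

Any two such ballot sets are identified by
$\sigma\beta_0\leftrightarrow\sigma\beta_0'$, so we may use the second ballot of
Scenario \ref{scen}, called a ROLO ballot. Write $XYZ$ for the request that $X$
have $Y$ on the right and $Z$ on the left, and take $\beta_0=ADC$. If $W$ is the
fourth person, then $XYZ$ gives $a,c,e$ points to $(XZWY)$, $(XWZY)$, $(XWYZ)$, and
$b,d,f$ points to their reversals. The ballots are listed in \cite{CHMN} as
follows, reading across:
$$\begin{array}{cccc@{\qquad}cccc}
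ADC&BCD&DBA&CAB&CBA&DAB&ACD&BDC\\
ADB&CBD&BAC&DCA&BCA&DAC&CDB&ABD\\
DBC&ACB&BAD&CDA&CAD&BDA&DCB&ABC
\end{array}$$
With one letter for each coordinate, we have
\begin{align*}
r_{x_1}&=(aaaa\;\;bbbb\;\;cdef\;\;cdfe\;\;cdfe\;\;cdef),\\
r_{x_2}&=(cdfe\;\;cdef\;\;aaaa\;\;bbbb\;\;efcd\;\;fecd),\\
r_{x_3}&=(efcd\;\;fecd\;\;fecd\;\;efcd\;\;aaaa\;\;bbbb),
\end{align*}
and $r_{\bar x_i}$ comes from $r_{x_i}$ by the exchanges $a\leftrightarrow b$,
$c\leftrightarrow d$, $e\leftrightarrow f$. Therefore
\begin{align*}
U_1&=(PPPP\;\;PPPP\;\;QQRR\;\;QQRR\;\;QQRR\;\;QQRR),\\
U_2&=(QQRR\;\;QQRR\;\;PPPP\;\;PPPP\;\;RRQQ\;\;RRQQ),
\end{align*}
which are the two long vectors of \cite[Theorem 4.12]{CHMN}. The remaining vectors
in that theorem are
$$V_i=(a-b)w_{1i}+(c-d)w_{2i}+(f-e)w_{3i}.$$
Here $w_{1i}$ has $1$ where $r_{x_i}$ has the letter $a$, has $-1$ where it has
$b$, and is zero elsewhere. The vectors $w_{2i}$ and $w_{3i}$ are formed in the
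same way from $c,d$ and from $f,e$. These are the nine vectors with the same names
in \cite[Figure 4]{CHMN}.

\subsection{Fewer ballots}

The other half of the characterization is Proposition 2.6 and Corollary 2.7 of
\cite{CHMN}.

\begin{cor}
If $\cB=CO_4$, the neutral scoring functions are those that give $a$ points to the
order on the ballot, $b$ to its reversal, and $c$ to each other order. Such a
procedure multiplies $\one_6$, $\bu_i$, and $\bv_i$ by $a+b+4c$, $a+b-2c$, and
$a-b$, respectively.
\end{cor}

\begin{proof}
The stabilizer of $\beta_0=x_1$ is generated by $A\mapsto C\mapsto B\mapsto
D\mapsto A$. This fixes $\bar x_1$ and cycles $x_2,\bar x_3,\bar x_2,x_3$, so
Proposition \ref{prop:weights} gives the first claim. The second follows from
$(M\p)[x]=(a-c)\p[x]+(b-c)\p[\bar x]+c\ip{\p}{\one_6}$.
\end{proof}

\begin{example}
The twelve ballots that name a person and an \emph{unordered} pair of neighbors
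are left as an exercise in \cite{CHMN}. The stabilizer of `$A$ between $C$ and $D$'
is generated by $C\leftrightarrow D$, which exchanges $x_1$ with $\bar x_1$ and
$x_2$ with $x_3$. So the weights are $(a,a,c,d,c,d)$, and
$$\lambda=2(2a-c-d)^2,\qquad \mu=4(c-d)^2.$$
Although these ballots do not mention left or right, a procedure with $c\ne d$ can
still separate an order from its reversal.
\end{example}

\section{Representation theory}\label{sec:names}

In \cite{CHMN} the summands of \eqref{eq:effective} are labeled by Specht modules.
To check the labels we quote the character table of $S_4$ (see
\cite[Sections 2.3 and 4.1]{FH}). On the cycle types $1^4$, $2\,1^2$, $2^2$,
$3\,1$, $4$, the irreducible modules $S^{(2,2)}$ and $S^{(2,1,1)}$ have characters
$(2,0,2,-1,0)$ and $(3,-1,-1,0,1)$, and $S^{(4)}$ is trivial.

\begin{prop}
In Theorem \ref{thm:main}, the three summands are the isotypic components of the
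effective space of types $S^{(4)}$, $S^{(2,2)}$, and $S^{(2,1,1)}$, respectively.
\end{prop}

\begin{proof}
Each summand is invariant, and $M$ commutes with relabeling. So a nonzero summand
is isomorphic to its image, which is the span of $\one_6$, of the $\bu_i$, or of
the $\bv_i$. The first is trivial. Relabelings act on the $\bv_i$ as shown below.
They act on the $\bu_i$ in the same way without signs, and the only relation is
$\bu_1+\bu_2+\bu_3=0$, so the trace there is one less than the number of fixed
indices.
$$\begin{array}{c|c|c|c}
\sigma&\sigma\bv_1,\ \sigma\bv_2,\ \sigma\bv_3&\text{trace on }\spn\{\bu_i\}
&\text{trace on }\spn\{\bv_i\}\\ \hline
\text{identity}&\bv_1,\ \bv_2,\ \bv_3&2&3\\
(AB)&-\bv_1,\ -\bv_3,\ -\bv_2&0&-1\\
(AB)(CD)&\bv_1,\ -\bv_2,\ -\bv_3&2&-1\\
(BCD)&-\bv_2,\ -\bv_3,\ \bv_1&-1&0\\
(ACBD)&\bv_1,\ -\bv_3,\ \bv_2&0&1
\end{array}$$
These are the quoted characters. The three types are distinct, so the summands are
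the isotypic components.
\end{proof}

\begin{remark}
We have had no need for the other theorem of \cite{CHMN}, the character formula in
their Theorem 3.10. It says that $g\in S_n$ fixes $\phi(\ell)\,m!\,\ell^m/n$ cyclic
orders if $g$ consists of $m$ cycles of one length $\ell$, and fixes none
otherwise. This formula is classical (see \cite[Section 4]{Sundaram}), and a direct
count appears in the proof of \cite[Theorem 3.1]{Zakeri}. We recall the usual
argument, without any claim to improve on it.

The permutation $g$ fixes the cyclic order of a seating exactly when it advances
everyone by the same number $k\in\mathbb{Z}/n$ of seats. If $k$ has order $\ell$,
this shift has $m=n/\ell$ cycles of length $\ell$, and so must $g$. For such a $g$
there are $\phi(\ell)$ choices of $k$. Each admits $m!\,\ell^m$ seatings, obtained
by matching the cycles of $g$ with those of the shift and choosing where each
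starts. Every cyclic order comes from $n$ seatings.
\end{remark}

\section{Further work and acknowledgments}

Theorem \ref{thm:main} concerns four people only, and we have not revisited the
results on five in \cite{CHMN}. Two questions seem natural.
\begin{itemize}
\item For five people, the outcome space contains $S^{(3,1,1)}$ twice
\cite[Proposition 5.1]{CHMN}, so one cannot expect a single length to describe that
part. What takes the place of the three orthogonal vectors $V_i$?
\item The conditions $\lambda=0$ and $\mu=0$ say, respectively, that each ballot
gives the three reversal pairs equal totals, and that it scores every order the
same as its reversal. Which voting axioms would single out other ratios
$\lambda:\mu$?
\end{itemize}
The problem, the ROLO ballots, and the characterizations for single-order and
twenty-four-option ballots are due to the authors of \cite{CHMN}.

\end{document}
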